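# The Price of Mode Blindness: Masked Prediction at Finite Interaction Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked prediction can assign exponentially small excess risk to a model with the wrong mode weights. How expressive must a model be to exploit this? We answer the question for models whose log-density differs from that of the data by interactions of order at most $k$, of arbitrary strength. The data may be any distribution on $N$ coordinates carrying a fixed amount of independent noise. We show that this includes all Markov random fields of bounded order and width, at every temperature. At masking rate $\gamma$, reweighting macroscopic modes costs excess risk of order at least $\gamma N^{-\lceil k/2\rceil}$, and this order is attained. The underlying restricted Poincaré inequality needs no mixing, and its leading constant is optimal on binary alphabets. Exponential blindness is possible exactly when $k$ is linear in $N$. For fixed $k\ge2$, a different failure comes first. The worst-case identifiability modulus jumps from polynomially small to nearly one at an explicit threshold of order $\gamma N^{-k}\log^2N$, where a rare mode can take over the model.

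## 1 Introduction

Masked prediction fits a distribution through its conditionals, as in pseudolikelihood (Besag, 1974) and masked language modeling (Devlin et al., 2019). Cai and Shi (2026) showed that this objective can be *mode-blind*: when large contexts identify the active mode, a constant error in mode weights costs exponentially little. Their witness adds a multiple of the mode indicator to the log-density. In their main example this indicator is a majority vote of all $N$ coordinates. They note that a restricted model class might not contain such a witness. How blind can a model be if it couples only $k$ coordinates at a time?

A two-mode example suggests an answer. Suppose the average $m$ of $N$ spins lies within about $N^{-1/2}$ of either $\theta$ or $-\theta$, and add $G(m)$ to the log-density. The log-odds of the modes move by $G(\theta)-G(-\theta)$, but the loss sees essentially only the variation of $G$ within each mode. A linear $G$ has within-mode variance of order $N^{-1}$. A cubic with critical points at $\pm\theta$ achieves $N^{-2}$. Each further factor of $N$ takes two degrees, one per mode. If one mode is rare, however, $G$ need not be flat there, and all its degrees can be spent on the other.

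A general model of order $k$ has about $N^k$ parameters, and general data can have exponentially many modes. We prove that neither freedom improves on the two constructions above. The argument joins any two product components of the data by a path along which the mean log-density error is a polynomial of degree $k$. Hermite's two-point formula recovers the increment of this polynomial from only $\lceil k/2\rceil$ derivatives at each end, and the masked loss controls those derivatives. Our contributions are:

1. We prove a Poincaré inequality for functions of order $k$ with constant $O(N^{\lceil k/2\rceil}/\gamma)$, for every schedule and every distribution with a noise floor (Thm. 4.1). Bounded-width Markov random fields have such a floor (Prop. 4.1).
2. We extend it to models of unbounded strength (Thm. 5.1), and show that linear order is necessary and sufficient for exponential blindness (Cor. 5.1).
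3. We determine the worst-case identifiability modulus at each fixed order $k\ge2$, including the exact constant of a sharp threshold (Thm. 5.2).
4. We show that Curie–Weiss data already attain both risk scales (Prop. 6.1).

## 2 Related Work

**Mode blindness.** Wenliang and Kanagawa (2020) describe the insensitivity of score matching to mixing proportions and isolated components. Koehler et al. (2023) obtain exponential inefficiency by adding a statistic defined by a sparse cut. Li et al. (2024) prove recovery from masked prediction under block approximate tensorization (Caputo and Parisi, 2021). Cai and Shi (2026) introduce the identifiability modulus and show that mode pinning makes the tensorization constants exponentially large. We study their modulus over restricted model classes.

**Restricted Poincaré inequalities.** Koehler et al. (2023) observed that the efficiency of score matching needs a Poincaré inequality only on the span of the sufficient statistics. Pabbaraju et al. (2023) use this to obtain $(NB)^{\mathrm{poly}(k)}$ bounds for degree-$k$ exponential families on $\mathbb R^N$ with coefficients bounded by $B$. We find the optimal exponent for a discrete counterpart, over a nonparametric class of data.

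**Learning graphical models.** It is known that bounded-width models of fixed order suffer only polynomial losses. Klivans and Meka (2017) learn them in total variation from $N^{O(k)}$ samples, using lower bounds on single-site conditionals. That property alone cannot give our exponent (Remark 6.1). For Ising models, Dagan et al. (2021) control the Frobenius error by conditioning to weak dependence; our conditioning on a product component plays the same role. Daskalakis et al. (2025) convert Frobenius error into total variation at a cost of a factor $N$, and do better under a regularity hypothesis. Their unconditional conversion corresponds to the case $k=2$ of the crude bound (6) below. At the population level, Thm. 5.2 improves that bound by a factor $N^{\lfloor k/2\rfloor/2}$ without regularity, and locates where the improvement ends.

**Tools.** The two-point formula is due to Hermite (1878) and Obreshkov (1940). The one-sided case of Lemma 4.1 is the usual low-degree likelihood-ratio bound (Kunisky et al., 2019). Prop. 4.1 is a form of zero-freeness at small activity (Gallavotti and Miracle-Solé, 1968), proved by an induction in the style of Barvinok (2016).

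## 3 Problem Setup

This section fixes the objective and the model class. Auxiliary lemmas are in Appx. A and proofs in Appx. B.

**Mask schedules.** Let $\mathcal X=\mathcal A^N$ with $A:=|\mathcal A|\ge2$. A schedule $\mu$ is a distribution on masks $K\subseteq[N]$, and $V:=[N]\setminus K$ is the visible set. For nonempty $S\subseteq[N]$, put
$$\gamma_S:=\mu(K\cap S\ne\varnothing),\qquad \gamma:=\min_i\gamma_{\{i\}}.$$
We assume $\gamma>0$. A sequence of schedules is *high-visibility* if each is permutation-invariant with $\gamma\ge1/N$, and $\mathbb E_\mu t^{|V|}=N^{-\omega(1)}$ for every fixed $t\in(0,1)$. Examples are single-site masking, and exact-count or independent masking at a fixed rate in $(0,1)$.

**Objective.** As in Cai and Shi (2026), the excess masked-block log loss is
$$\mathfrak D_K(p\|q):=\mathbb E_p\,D_{\rm KL}\big(p_K(\cdot\mid X_V)\,\|\,q_K(\cdot\mid X_V)\big),\qquad \mathfrak D_\mu:=\mathbb E_{K\sim\mu}\mathfrak D_K.$$

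**Models of order $k$.** For $1\le k\le N$, let $\mathcal P_k$ be the span of the functions that depend on at most $k$ coordinates. Throughout,
$$r:=\lceil k/2\rceil,\qquad p^f:=pe^f/\mathbb E_pe^f,\qquad \operatorname{osc}f:=\max f-\min f.$$
If $p$ is a positive Markov random field of order $k$, then $\{p^f:f\in\mathcal P_k\}$ is the set of all such fields. In general we require only the *error* $f$ to have low order. Substitution gives
$$\mathfrak D_K(p\|p^f)=\mathbb E_p\big[\log\mathbb E_p[e^f\mid X_V]-f\big].\tag{1}$$

**Definition 3.1 (Order-$k$ modulus).**
$$\mathfrak A_k^\mu(p,\varepsilon):=\sup\{D_{\rm TV}(p,p^f):f\in\mathcal P_k,\ \mathfrak D_\mu(p\|p^f)\le\varepsilon\}.$$
For $k=N$ and $p$ of full support, this is the modulus of Cai and Shi.

**Remark 3.1 (Local form).** Define $\mathcal E_K^p(f):=\mathbb E_p\operatorname{Var}_p(f\mid X_V)$ and $\mathcal E_\mu^p:=\mathbb E_{K\sim\mu}\mathcal E_K^p$. As $t\to0$,
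$$\mathfrak D_\mu(p\|p^{tf})=\tfrac{t^2}2\mathcal E_\mu^p(f)+O(t^3),\qquad D_{\rm KL}(p\|p^{tf})=\tfrac{t^2}2\operatorname{Var}_pf+O(t^3).$$
Thus $\operatorname{Var}_pf/\mathcal E_\mu^p(f)$ is the factor by which masking reduces the Fisher information in direction $f$.

## 4 From a Noise Floor to a Restricted Poincaré Inequality

### 4.1 Data with a Noise Floor

Some hypothesis on the data is needed. If $p$ lives on two sequences that differ everywhere, a first-order model can reweight them at no cost under any mask other than $[N]$.

Fix $b\in(0,1/A)$. A product distribution is *$b$-bounded* if each of its marginals gives every symbol probability at least $b$.

**Assumption 4.1 (Noise floor).** The data distribution is a finite mixture $p=\sum_zw_z\nu_z$ of $b$-bounded product distributions. We write $p\in\mathcal M_b$, and $Z\sim w$ for the component label.

Equivalently, $p$ arises from an *arbitrary* distribution by resampling each coordinate uniformly and independently with probability $Ab$. The number, weights and positions of the modes are unrestricted.

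**Proposition 4.1 (Markov random fields have a noise floor).** Let $p\propto\exp\big(\sum_{|S|\le d}\psi_S(x_S)\big)$ have width $\max_i\sum_{S\ni i}\|\psi_S\|_\infty\le W$. Then $p\in\mathcal M_b$ with $b=e^{-4W}/(4dA)$.

### 4.2 Comparing Two Components

The $\chi^2$-divergence is jointly convex. Its maximum over pairs of $b$-bounded marginals is therefore attained at extreme points, and equals
$$\xi:=(1-Ab)^2\Big(\frac1b+\frac1{1-(A-1)b}\Big)\le\frac1b.$$
Define
$$\Lambda_j:=\xi^j\sum_{|S|=j}\frac1{\gamma_S},\qquad H_{a,a'}:=\sum_{j=1}^a\binom aj^2\binom{a+a'}j^{-2}\Lambda_j.\tag{2}$$
Always $\Lambda_j\le\binom Nj\xi^j/\gamma$. A permutation-invariant schedule has $\gamma\le\gamma_S\le|S|\gamma$, so $\Lambda_j\asymp N^j/\gamma$ for fixed $j$.

**Lemma 4.1 (Two-point bound).** Let $\nu,\nu'$ be $b$-bounded product distributions and $f\in\mathcal P_k$. For integers $0\le a,a'\le N$ with $a+a'\ge k$,
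$$|\mathbb E_{\nu'}f-\mathbb E_\nu f|\le\sqrt{H_{a,a'}\,\mathcal E_\mu^\nu(f)}+\sqrt{H_{a',a}\,\mathcal E_\mu^{\nu'}(f)}.\tag{3}$$

The order $k$ may thus be split between the two components in any way. The even split gives the next theorem. The splits $(k,0)$ and $(k-1,1)$ will locate the sharp threshold.

**Theorem 4.1 (Restricted Poincaré inequality).** For every schedule, every $p\in\mathcal M_b$ and every $f\in\mathcal P_k$,
$$\operatorname{Var}_pf\le(\gamma^{-1}+H_{r,r})\,\mathcal E_\mu^p(f).\tag{4}$$
For fixed $k,b$ and high-visibility schedules, the constant is
$$(1+o(1))\binom{2r}r^{-2}\Lambda_r\asymp N^{\lceil k/2\rceil}/\gamma.$$
This order is optimal for every alphabet. The leading constant is optimal for $A=2$.

**Remark 4.1 (Even orders add nothing).** On binary alphabets, orders $2r-1$ and $2r$ have the same worst-case constant up to a factor $1+o(1)$. Locally, arbitrary pairwise interactions are therefore no blinder in the worst case than external fields.

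## 5 Mode Blindness at Finite Order

### 5.1 The Price of Mode Reweighting

Inequality (4) concerns infinitesimal errors. The next result allows errors of any size.

**Theorem 5.1 (Global bounds).** There is a constant $C$, depending only on $b$, with the following property. For any schedule, $p\in\mathcal M_b$, $1\le k\le N$ and $f\in\mathcal P_k$, put $\delta:=\mathfrak D_\mu(p\|p^f)/\gamma$. Then
$$\mathbb E_p|f-\mathbb E_pf|\le C^k(N/k)^{r/2}(\sqrt\delta+\delta),\tag{5}$$
$$\operatorname{osc}f\le C^k(N/k)^{k/2}(\sqrt\delta+\delta).\tag{6}$$
For fixed $k$ and high-visibility schedules, there are $p\in\mathcal M_b$ and uniformly bounded $f\in\mathcal P_k$ with $\mathbb E_p|f-\mathbb E_pf|\to1/2$ and $\delta=O(N^{-r})$.

Suppose $f\ge c+h$ on one set and $f\le c$ on another, each of probability at least $c_0$. The left side of (5) is then at least $c_0h$. At fixed order, a constant reweighting of macroscopic modes therefore costs $\Omega(\gamma N^{-\lceil k/2\rceil})$, however well the context pins the mode.

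**Corollary 5.1 (Exponential blindness requires linear order).** Fix $b$. Consider schedules with $\gamma\ge1/N$ that always leave $\Omega(N)$ coordinates visible. There exist $p_N\in\mathcal M_b$ and $f_N\in\mathcal P_{k_N}$ with total-variation error $\Omega(1)$ and excess risk $e^{-\Omega(N)}$ if and only if $k_N=\Omega(N)$.

### 5.2 A Sharp Threshold for Joint Recovery

Bound (5) controls the model on typical data. It does not stop the model from moving its mass to a region that the data rarely visit. To account for both effects, define
$$\mathfrak A_k^*(\varepsilon):=\sup_{p\in\mathcal M_b}\mathfrak A_k^\mu(p,\varepsilon),\qquad \varepsilon^*:=\frac{(k-1)^2\log^2N}{2\Lambda_k},\qquad \alpha_*:=1-\frac{\lfloor k/2\rfloor}{2(k-1)}.$$

**Theorem 5.2 (The worst-case modulus).** Fix $A$, $b$, $k\ge2$ and a high-visibility sequence of schedules. Let $\varepsilon=\alpha_N^2\varepsilon^*$, where $\alpha_N>0$ and $\alpha_N\to\alpha\in[0,\infty]$.

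(i) If $\alpha<\alpha_*$, then $\mathfrak A_k^*(\varepsilon)\asymp\sqrt{N^{\lceil k/2\rceil}\varepsilon/\gamma}$. More precisely,
$$\mathfrak A_k^*(\varepsilon)\le(1+o(1))\binom{2r}r^{-1}\sqrt{\Lambda_r\varepsilon/2},$$
with asymptotic equality for $A=2$.

(ii) If $\alpha_*\le\alpha\le1$, then $\mathfrak A_k^*(\varepsilon)=N^{-(k-1)(1-\alpha)+o(1)}$.

(iii) If $\alpha>1$, then $\mathfrak A_k^*(\varepsilon)\to1$.

**Interpretation of the threshold.** At excess risk $0.99\,\varepsilon^*$, every order-$k$ model is polynomially close to its data distribution, uniformly over $\mathcal M_b$. At $1.01\,\varepsilon^*$, a model can be almost singular to the data. The witness has a mode of weight about $N^{1-k}$, which the model inflates to weight $1-o(1)$. This is cheaper than reweighting macroscopic modes by a factor of order $N^{\lfloor k/2\rfloor}/\log^2N$.

For example, take pseudolikelihood with $k=A=2$. Then $\varepsilon^*\sim2\xi^{-2}N^{-3}\log^2N$, and the modulus is asymptotic to $N\sqrt{\xi\varepsilon/8}$ when $\alpha<1/2$.

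## 6 Curie–Weiss Examples

By Prop. 4.1, all our upper bounds apply to bounded-width Markov random fields. Both risk scales remain optimal in that smaller class. Let $\mathcal A=\{\pm1\}$, let $N$ be odd, put $m:=N^{-1}\sum_ix_i$, and use single-site masks, so that $\gamma=1/N$.

**Proposition 6.1 (Sharpness for Ising data).** Fix $\beta>1$ and $k\ge2$, and let $p_a\propto\exp(\beta Nm^2/2-am)$.

(i) For $a=0$, some $f\in\mathcal P_k$ shifts the log-odds of $\{m>0\}$ by a nonzero constant plus $o(1)$, at excess risk $O(\gamma N^{-r})$.

(ii) For some $a=O(\log N)$, some $f\in\mathcal P_k$ has total-variation error $1-o(1)$, at excess risk $O(\gamma N^{-k}\log^2N)$.

**Remark 6.1 (Bounded conditionals do not suffice).** The distribution $p\propto\exp(-N\,||m|-\frac12|)$ has single-site conditional odds in $[e^{-2},e^2]$. Yet its two modes can be reweighted at excess risk $O(\gamma N^{1-2r})$, which is incompatible with (5) for $k\ge3$ (Appx. B.7). The noise floor therefore cannot be replaced by a lower bound on single-site conditionals.

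## 7 Conclusion

The severity of mode blindness depends on the model class as well as on the data and the schedule. With a noise floor, the exponential phenomenon needs interactions among a constant fraction of the coordinates. At fixed order, two polynomial scales replace it. The scale $\gamma N^{-\lceil k/2\rceil}$ protects the relative weights of common modes. The smaller scale $\gamma N^{-k}\log^2N$ protects the joint distribution against the inflation of rare modes.

## A Lemmas and Auxiliary Results

We write $\phi(t):=e^t-1-t$, so that $0\le\phi(t)\le\frac12t^2e^{|t|}$.

### A.1 Low-Order Functions under Product Distributions

Let $\nu$ be a $b$-bounded product distribution and $f\in\mathcal P_k$. Norms are taken under $\nu$. We use two standard facts.

First, the orthogonal Hoeffding decomposition $f=\sum_{|S|\le k}f_S$ satisfies $\mathbb E_\nu[f\mid X_V]=\sum_{S\subseteq V}f_S$ (O'Donnell, 2014, §8.3). Hence
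$$\mathcal E_\mu^\nu(f)=\sum_{S\ne\varnothing}\gamma_S\|f_S\|_2^2\ge\gamma\operatorname{Var}_\nu f,\qquad \operatorname{Var}_\nu f\le\sum_i\mathcal E^\nu_{\{i\}}(f)\le k\operatorname{Var}_\nu f.\tag{7}$$

Second, hypercontractivity (O'Donnell, 2014, Thm. 10.21) gives
$$\|f\|_n\le\big((n-1)/b\big)^{k/2}\|f\|_2\quad(n\ge2),\qquad \|f\|_2\le(3/b)^k\|f\|_1.\tag{8}$$
The second bound follows from the first and $\|f\|_2^3\le\|f\|_1\|f\|_4^2$.

For any product distribution $\nu'$, put $\ell_i:=\nu_i'/\nu_i-1$ and $\ell_S:=\prod_{i\in S}\ell_i$. The function $\ell_S$ lies in the Hoeffding component indexed by $S$. The mean of $f$ under $\bigotimes_i((1-t)\nu_i+t\nu_i')$ is therefore
$$g(t)=\mathbb E_\nu\Big[f\prod_i(1+t\ell_i)\Big]=\sum_{|S|\le k}t^{|S|}\,\mathbb E_\nu[f_S\ell_S].\tag{9}$$

**Lemma A.1 (Extrapolation from one component).**

(i) $\|f-\mathbb E_\nu f\|_\infty^2\le(eN/(kb))^k\operatorname{Var}_\nu f$.

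(ii) Every $b$-bounded product $\nu'$ satisfies $\operatorname{Var}_{\nu'}f\le CN^{k-1}\operatorname{Var}_\nu f$, where $C=C(k,b)$.

*Proof.* (i) Take $\nu'$ to be a point mass and $t=1$ in (9). Then $\|\ell_S\|_2^2\le b^{-|S|}$. Apply Cauchy–Schwarz and $\sum_{j\le k}\binom Nj\le(eN/k)^k$.

(ii) Let $x^{i\to u}$ denote $x$ with coordinate $i$ set to $u$. The differences $\Delta_{iuv}(x):=f(x^{i\to u})-f(x^{i\to v})$ have order at most $k-1$. By (i), $\|\Delta_{iuv}\|_\infty^2\le CN^{k-1}\mathbb E_\nu\Delta_{iuv}^2$. Moreover,
$$\mathcal E^\nu_{\{i\}}(f)=\tfrac12\sum_{u,v}\nu_i(u)\nu_i(v)\,\mathbb E_\nu\Delta_{iuv}^2,$$
and likewise for $\nu'$. Thus $\mathcal E^{\nu'}_{\{i\}}(f)\le Cb^{-2}N^{k-1}\mathcal E^\nu_{\{i\}}(f)$. Sum over $i$ and use (7). ∎

**Lemma A.2 (Discrepancy within a component).** Put $\sigma^2:=\operatorname{Var}_\nu f$ and $\eta:=\frac12(b/3)^k$.

(i) $\mathfrak D_\mu(\nu\|\nu^f)\ge\gamma\log\cosh(\eta\sigma)$.

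(ii) Fix $k,b,L$. If $\operatorname{osc}f\le L\log N$ and $\sigma\le N^{-1/4}$, then uniformly in $\nu$, $f$ and $K$,
$$\mathfrak D_K(\nu\|\nu^f)=\big(\tfrac12+o(1)\big)\mathcal E_K^\nu(f).$$
In particular, taking $K=[N]$ gives $1\le\mathbb E_\nu e^{f-\mathbb E_\nu f}\le1+\sigma^2$ for large $N$.

*Proof.* Let $Y:=f-\mathbb E_\nu[f\mid X_V]\in\mathcal P_k$ and $\tau:=\|Y\|_2\le\sigma$. Then $\mathcal E_K^\nu(f)=\tau^2$ and $\mathfrak D_K=\mathbb E\log\mathbb E[e^Y\mid X_V]$.

*Part (i).* Any centered variable $U$ with $\mathbb E|U|=2s$ satisfies $\mathbb Ee^U\ge\cosh s$. Indeed, $\bar U:=\mathbb E[U\mid\mathbf 1\{U>0\}]$ is centered and $|\bar U|\ge s$. Outside $(-s,s)$, the exponential lies above its secant through $\pm s$. Hence $\mathbb Ee^U\ge\mathbb Ee^{\bar U}\ge\cosh s$.

We may assume $\sigma>0$. Apply this fact conditionally on $X_V$, and then use Jensen's inequality and (8):
$$\mathfrak D_K\ge\log\cosh(\|Y\|_1/2)\ge\log\cosh(\eta\tau)\ge\frac{\tau^2}{\sigma^2}\log\cosh(\eta\sigma).$$
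The last step holds because $t^{-2}\log\cosh t$ is decreasing. Average over $K$ and use (7).

*Part (ii).* We have $|Y|\le L\log N$. Fix $n\ge8L+4$. Splitting at $|Y|=1$ and using (8) gives, for $j\in\{3,4\}$,
$$\mathbb E|Y|^je^{2|Y|}\le e^2\,\mathbb E|Y|^j+N^{2L}\,\mathbb E|Y|^n=O(\tau^3).$$
Put $U:=\mathbb E[\phi(Y)\mid X_V]\ge0$. The display gives $\mathbb EU=\tau^2/2+O(\tau^3)$ and $\mathbb EU^2\le\mathbb E\phi(Y)^2=O(\tau^3)$. Since $\mathfrak D_K=\mathbb E\log(1+U)$ and $U-U^2/2\le\log(1+U)\le U$, we obtain $\mathfrak D_K=\tau^2/2+O(\tau^3)$. ∎

### A.2 Mixtures

For distinct symbols $u_0,u_1$, define
$$Q:=b+(1-Ab)\mathbf 1_{u_0},\qquad P:=b+(1-Ab)\mathbf 1_{u_1},\qquad \rho:=\sum_u\sqrt{P(u)Q(u)}<1.$$
Then $\chi^2(P\|Q)=\xi$. Let $p_w:=(1-w)Q^{\otimes N}+wP^{\otimes N}$.

**Lemma A.3 (Mixture comparisons).** Let $B:=\operatorname{osc}f$.

(i) Every $p$ satisfies $\mathfrak D_K(p\|p^f)\le\frac12e^B\mathcal E_K^p(f)$.

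(ii) For $p=\sum_zw_z\nu_z$, both differences
$$\mathfrak D_K(p\|p^f)-\mathbb E\,\mathfrak D_K(\nu_Z\|\nu_Z^f),\qquad \mathcal E_K^p(f)-\mathbb E\,\mathcal E_K^{\nu_Z}(f)$$
are nonnegative.

(iii) For $p=p_w$, they are at most $\frac12e^BB^2\rho^{|V|}$ and $B^2\rho^{|V|}$, respectively.

*Proof.* If $Y$ takes values in an interval of length $B$, then Jensen's inequality and $\log x\le x-1$ give
$$0\le\mathbb E\big[\log\mathbb E[e^Y\mid X_V]-Y\big]\le\mathbb E\phi\big(Y-\mathbb E[Y\mid X_V]\big)\le\tfrac12e^B\,\mathbb E\operatorname{Var}(Y\mid X_V).$$
Taking $Y=f$ proves (i). Taking $Y=\log\mathbb E[e^f\mid X_V,Z]$ makes the first expectation equal to the first difference in (ii).

For $p_w$ we have $Z\in\{0,1\}$, so $\operatorname{Var}(Y\mid X_V)\le B^2\operatorname{Var}(Z\mid X_V)$. The inequality $xy/(x+y)\le\sqrt{xy}$ gives
$$\mathbb E\operatorname{Var}(Z\mid X_V)\le\sum_{x_V}\sqrt{P^{\otimes V}(x_V)\,Q^{\otimes V}(x_V)}=\rho^{|V|}.$$
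The statements for $\mathcal E$ follow by replacing $f$ with $tf$ and letting $t\to0$. ∎

We also use the test $T_S:=\{x:P^{\otimes S}(x_S)>Q^{\otimes S}(x_S)\}$. Since $\min\{x,y\}\le\sqrt{xy}$,
$$Q^{\otimes N}(T_S)+P^{\otimes N}(T_S^c)\le\rho^{|S|}.\tag{10}$$

### A.3 The Extremal Functions

Let $s:=(P/Q-1)/\xi$. Then $\mathbb E_Qs=0$, $\mathbb E_Ps=1$ and $\operatorname{Var}_Qs=1/\xi$. Put $\kappa:=\xi\operatorname{Var}_Ps$. For $A=2$, every function has the same variance under $P$ and $Q$, so $\kappa=1$.

For a fixed polynomial $G$ of degree at most $k$, define
$$f_G(x):=\sum_{j=0}^k\frac{G^{(j)}(t_0)}{j!}\binom Nj^{-1}\sum_{|S|=j}\ \prod_{i\in S}\big(s(x_i)-t_0\big).$$
This does not depend on $t_0$: a symmetric multi-affine polynomial is determined by its diagonal, and the diagonal here is $G$. Clearly $f_G\in\mathcal P_k$ and $\|f_G\|_\infty=O(1)$.

The choices $t_0=0$ and $t_0=1$ give the Hoeffding decompositions under $Q^{\otimes N}$ and $P^{\otimes N}$. The two means are thus $G(0)$ and $G(1)$, and both variances are $O(1/N)$. For a permutation-invariant schedule, (7) gives
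$$\mathcal E_\mu^{Q^{\otimes N}}(f_G)=\sum_{j=1}^k\Big(\frac{G^{(j)}(0)}{j!}\Big)^2\frac1{\Lambda_j},\qquad \mathcal E_\mu^{P^{\otimes N}}(f_G)=\sum_{j=1}^k\Big(\frac{G^{(j)}(1)}{j!}\Big)^2\frac{\kappa^j}{\Lambda_j}.\tag{11}$$

## B Proofs of Statements

For $p\in\mathcal M_b$ and $f\in\mathcal P_k$, we write
$$F_z:=\mathbb E_{\nu_z}f,\qquad \sigma_z^2:=\operatorname{Var}_{\nu_z}f,\qquad e_z:=\mathcal E_\mu^{\nu_z}(f).$$

### B.1 Proof of Prop. 4.1

> **Proof intuition.** Undo the noise one coordinate at a time. This introduces small negative weights, but the width bounds the effect of each coordinate, so the total stays positive.

*Step 1: the induction hypothesis.* Call $\Psi=\sum_{|S|\le d}\psi_S$ admissible if its width is at most $W$. For $U\subseteq[N]$ and $x\in\mathcal X$, define
$$M^\Psi_{U,x}(\zeta):=\sum_{y:\ y_i=x_i\ \forall i\notin U}\zeta(y)\,e^{\Psi(y)}\prod_{i\in U}\big(\mathbf 1\{y_i=x_i\}-b\big).$$
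Let $c:=1/(4d)$ and $\vartheta:=(1+c)/(1-c)$. Then $\vartheta^d\le e^{2/3}<2$. We prove by induction on $|U|$ that
$$M^\Psi_{U,x}(1)>0,\qquad |M^\Psi_{U,x}(\zeta)|\le\vartheta^{|S\cap U|}\|\zeta\|_\infty M^\Psi_{U,x}(1)\tag{12}$$
for all admissible $\Psi$, all $x$, all $S$, and all $\zeta$ depending only on the coordinates in $S$. The case $U=\varnothing$ is immediate.

*Step 2: changing one coordinate.* Take any $j\in U$ and $u\in\mathcal A$, and put $U':=U\setminus\{j\}$. The functions
$$\Psi_t(y):=(1-t)\Psi(y^{j\to x_j})+t\Psi(y^{j\to u}),\qquad t\in[0,1],$$
are admissible. The difference $\Psi_1-\Psi_0$ is a sum of functions of at most $d$ coordinates whose sup norms total at most $2W$. By (12) for $U'$,
$$\Big|\frac{\mathrm d}{\mathrm dt}\log M^{\Psi_t}_{U',x}(1)\Big|=\frac{|M^{\Psi_t}_{U',x}(\Psi_1-\Psi_0)|}{M^{\Psi_t}_{U',x}(1)}\le4W.$$
Integrating, and dropping the superscript $\Psi$, gives $M_{U',x^{j\to u}}(1)\le e^{4W}M_{U',x}(1)$. By the choice of $b$,
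$$b\sum_uM_{U',x^{j\to u}}(1)\le c\,M_{U',x}(1).$$

*Step 3: closing the induction.* We have $M_{U,x}=M_{U',x}-b\sum_uM_{U',x^{j\to u}}$. Thus $M_{U,x}(1)\ge(1-c)M_{U',x}(1)>0$. If $S\cap U=\varnothing$, then $\zeta$ is constant in the defining sum and (12) follows. Otherwise choose $j\in S\cap U$ to obtain
$$|M_{U,x}(\zeta)|\le\vartheta^{|S\cap U|-1}\|\zeta\|_\infty(1+c)M_{U',x}(1)\le\vartheta^{|S\cap U|}\|\zeta\|_\infty M_{U,x}(1).$$

*Step 4: the mixture.* Let $J(u,v):=b+(1-Ab)\mathbf 1\{u=v\}$ and $\nu_z(x):=\prod_iJ(z_i,x_i)$. Each $\nu_z$ is $b$-bounded. Since
$$\sum_u\big(\mathbf 1\{y_i=u\}-b\big)J(u,x_i)=(1-Ab)\mathbf 1\{y_i=x_i\},$$
we get $\sum_zM_{[N],z}(1)\,\nu_z(x)=(1-Ab)^Ne^{\Psi(x)}$. The coefficients are positive by (12), and normalizing proves the claim. ∎

### B.2 Proof of Lemma 4.1

> **Proof intuition.** One Bernstein coefficient of the polynomial (9) can be computed from $a$ derivatives at $0$, and also from $a'$ derivatives at $1$. It is therefore close to both means.

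Put $n:=a+a'\ge k$, and write the polynomial (9) as $g(t)=\sum_{l=0}^nc_l\binom nlt^l(1-t)^{n-l}$. The factorial moments of the binomial distribution give
$$t^j=\sum_l\binom lj\binom nj^{-1}\binom nlt^l(1-t)^{n-l}.$$
Consequently,
$$c_a-\mathbb E_\nu f=\sum_{1\le|S|\le a}\binom a{|S|}\binom n{|S|}^{-1}\mathbb E_\nu[f_S\ell_S].$$
We have $\|\ell_S\|_2^2\le\xi^{|S|}$. Cauchy–Schwarz with weights $\gamma_S$, together with (7), yields
$$|c_a-\mathbb E_\nu f|\le\sqrt{H_{a,a'}\,\mathcal E_\mu^\nu(f)}.$$
Exchanging $\nu$ and $\nu'$ replaces $g(t)$ by $g(1-t)$, whose Bernstein coefficient of index $a'$ is again $c_a$. Hence $|c_a-\mathbb E_{\nu'}f|\le\sqrt{H_{a',a}\,\mathcal E_\mu^{\nu'}(f)}$. Adding the two bounds proves (3). ∎

### B.3 Proof of Thm. 4.1

*Step 1: a common center.* By Lemma 4.1 with $a=a'=r$, the intervals with centers $F_z$ and radii $\sqrt{H_{r,r}e_z}$ intersect pairwise. Finitely many pairwise intersecting intervals share a point $c$, so
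$$|F_z-c|\le\sqrt{H_{r,r}\,e_z}\quad\text{for all }z.\tag{13}$$
The law of total variance and (7) give
$$\operatorname{Var}_pf\le\mathbb E\sigma_Z^2+\mathbb E(F_Z-c)^2\le(\gamma^{-1}+H_{r,r})\,\mathbb Ee_Z.\tag{14}$$
Lemma A.3(ii) now proves (4). The asymptotic form follows from $\Lambda_j\asymp N^j/\gamma$.

*Step 2: sharpness.* Take $p=p_{1/2}$ and $f_*:=f_G$, where
$$G(t):=\sum_{l=r}^{2r-1}\binom{2r-1}lt^l(1-t)^{2r-1-l}.$$
This polynomial has degree at most $2r-1\le k$. It satisfies $G(1-t)=1-G(t)$ and $G(t)=\frac12\binom{2r}rt^r+O(t^{r+1})$. By (11) and Lemma A.3(ii)–(iii), whose remainder is $N^{-\omega(1)}$,
$$\mathcal E_\mu^p(f_*)=(1+o(1))\,\frac{1+\kappa^r}{8\Lambda_r}\binom{2r}r^2.\tag{15}$$
The component means are $0$ and $1$, and the component variances vanish. Hence $\operatorname{Var}_pf_*\to1/4$ and $\mathbb E_p|f_*-\mathbb E_pf_*|\to1/2$. Thus $f_*$ attains (4) up to the factor $(1+\kappa^r)/2+o(1)$, which is $1+o(1)$ for $A=2$. ∎

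### B.4 Proof of Thm. 5.1

*Step 1: within-component fluctuations.* Lemmas A.2(i) and A.3(ii), with Jensen's inequality, give $\delta\ge\log\cosh(\eta\,\mathbb E\sigma_Z)$. Since $\operatorname{arcosh}(e^\delta)=\delta+\log(1+\sqrt{1-e^{-2\delta}})$,
$$\mathbb E\sigma_Z\le2(3/b)^k(\delta+\sqrt{2\delta}).\tag{16}$$
Applying Lemma A.1(i) to the component with the smallest $\sigma_z$ proves (6).

*Step 2: between-component fluctuations.* Apply (13) to the schedule that always masks every coordinate. For that schedule, $e_z=\sigma_z^2$ and $H_{r,r}\le(eN/(rb))^r$. Hence
$$\mathbb E_p|f-\mathbb E_pf|\le2\,\mathbb E_p|f-c|\le2\Big(1+\big(eN/(rb)\big)^{r/2}\Big)\mathbb E\sigma_Z.$$
Together with (16) and $k/2\le r\le k$, this proves (5). The function $f_*$ proves the last assertion, by (15) and Lemma A.3(i). ∎

### B.5 Proof of Cor. 5.1

*Step 1: necessity.* We have $D_{\rm TV}(p,p^f)\le e^{\operatorname{osc}f}-1$, so a constant error requires $\operatorname{osc}f=\Omega(1)$. Since $\gamma\ge1/N$, we also have $\delta=e^{-\Omega(N)}$. Then (6) gives $k\log C+\frac k2\log(N/k)=\Omega(N)$, which forces $k=\Omega(N)$.

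*Step 2: sufficiency.* Take $p=p_{1/2}$, and let $f$ be the average of $\mathbf 1_{T_S}$ over all $S$ of size $k$. Then $0\le f\le1$. By (10), the mean of $f$ under $Q^{\otimes N}$ and the mean of $1-f$ under $P^{\otimes N}$ are at most $\rho^k$. So are both component variances. Lemma A.3 gives
$$\mathfrak D_\mu(p\|p^f)\le\tfrac e2\big(\rho^k+\mathbb E_\mu\rho^{|V|}\big)=e^{-\Omega(N)}.$$
On the other hand, $p(T_{[N]})\to1/2$ and $p^f(T_{[N]})\to e/(1+e)$. ∎

### B.6 Proof of Thm. 5.2

> **Proof intuition.** Some component pays no more than the average risk. The split $(k,0)$ shows that, relative to it, no component is amplified by more than about $N^{(k-1)\alpha}$. The split $(k-1,1)$ shows that the noticeably amplified components have total weight at most about $N^{1-k}$. The product of these quantities crosses one at $\alpha=1$.

Steps 1–4 prove the upper bounds, for which we may assume $\alpha\le1$. Let $p\in\mathcal M_b$ and $f\in\mathcal P_k$ have discrepancy at most $\varepsilon$, and normalize $\mathbb E_pf=0$. Put
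$$\delta:=\varepsilon/\gamma\asymp\alpha_N^2N^{-k}\log^2N.$$
All constants and $o(1)$ terms below are uniform in $p$ and $f$.

*Step 1: reduction to quadratic forms.* By (16), $\min_z\sigma_z\le C\sqrt\delta$. Lemma A.1 gives $\operatorname{osc}f\le C\log N$ and $\max_z\sigma_z^2\le C\log^2N/N$. So Lemma A.2(ii) applies to every component. With Lemma A.3(ii), it yields
$$\mathbb Ee_Z\le(2+o(1))\varepsilon.\tag{17}$$
By (14), and because $r<k$,
$$\operatorname{Var}_pf\le(2+o(1))\binom{2r}r^{-2}\Lambda_r\varepsilon=o(1).\tag{18}$$

*Step 2: the weight of amplified components.* By (17), there is a component $z_0$ with $e_{z_0}\le(2+o(1))\varepsilon$. Apply Lemma 4.1 with $\nu=\nu_{z_0}$, $\nu'=\nu_z$ and $(a,a')=(k-1,1)$:
$$|F_z-F_{z_0}|\le C\sqrt{N^{k-1}\delta}+C\sqrt{Ne_z/\gamma}=o(1)+C\sqrt{Ne_z/\gamma}.$$
Averaging over $z$ gives $|F_{z_0}|\le o(1)+C\sqrt{N\delta}=o(1)$. Markov's inequality and (17) then give
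$$\mathbb P(|F_Z|>1)\le CN\delta.\tag{19}$$

*Step 3: the size of the amplification.* Now take $(a,a')=(k,0)$. We have $H_{k,0}=(1+o(1))\Lambda_k$ and $H_{0,k}=0$, so
$$\max_z|F_z|\le o(1)+(1+o(1))\sqrt{2\Lambda_k\varepsilon}=\big((k-1)\alpha+o(1)\big)\log N.\tag{20}$$

*Step 4: total variation.* Let $R:=\mathbb E_p\phi(f)=\mathbb E_pe^f-1$. By Lemma A.2(ii) and $\mathbb EF_Z=0$,
$$R\le\mathbb E\big[\phi(F_Z)+e^{F_Z}\sigma_Z^2\big].$$
The integrand is at most $e(F_Z^2+\sigma_Z^2)$ when $|F_Z|\le1$, and at most $2e^{|F_Z|}$ always. By (19) and (20),
$$R\le e\operatorname{Var}_pf+\alpha_N^2N^{-(k-1)(1-\alpha)+o(1)}.$$
Furthermore,
$$D_{\rm TV}(p,p^f)=\frac{\mathbb E_p|f+\phi(f)-R|}{2(1+R)}\le\tfrac12\sqrt{\operatorname{Var}_pf}+R.$$
Combining these bounds with (18) gives
$$\mathfrak A_k^*(\varepsilon)\le(1+o(1))\binom{2r}r^{-1}\sqrt{\Lambda_r\varepsilon/2}+\alpha_N^2N^{-(k-1)(1-\alpha)+o(1)}.$$
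The first term is $\alpha_NN^{-\lfloor k/2\rfloor/2+o(1)}$. It dominates when $\alpha<\alpha_*$, and is absorbed by the second when $\alpha\ge\alpha_*$. This proves the upper bounds in (i) and (ii).

*Step 5: the lower bound in (i).* Take $p=p_{1/2}$ and $f=hf_*$, where $h>0$ solves
$$\tfrac12e^{h\operatorname{osc}f_*}h^2\,\mathcal E_\mu^p(f_*)=\varepsilon.$$
By Lemma A.3(i), this model is within the budget. By (15) and $\Lambda_r\varepsilon\to0$, we have $h\to0$ and
$$h=(4+o(1))\binom{2r}r^{-1}\sqrt{\Lambda_r\varepsilon/(1+\kappa^r)}.$$
Since $f_*$ is uniformly bounded,
$$D_{\rm TV}(p,p^f)=\tfrac h2\,\mathbb E_p|f_*-\mathbb E_pf_*|+O(h^2)=(1+o(1))\,h/4.$$
This matches the upper bound up to a constant factor, and asymptotically when $\kappa=1$.

*Step 6: the lower bounds in (ii) and (iii).* Fix $0<\alpha'<\alpha$, and set
$$w:=\frac{N^{1-k}}{\log N},\qquad h:=\alpha'(k-1)\log N,\qquad p:=p_w,\qquad f:=hf_G\ \text{ with }G(t)=t^k.$$
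Here $\operatorname{osc}f=O(\log N)$, and both component variances are $O(\log^2N/N)$. Lemma A.2(ii), Lemma A.3(iii) and (11) give
$$\mathfrak D_\mu(p\|p^f)\le\big(\tfrac12+o(1)\big)h^2\Big(\frac1{\Lambda_k}+\frac{Cw}{\Lambda_1}\Big)+N^{-\omega(1)}=(\alpha'^2+o(1))\,\varepsilon^*.$$
The equality uses $w\Lambda_k/\Lambda_1\to0$ and $\varepsilon^*=\Omega(N^{-k-1})$. The model is therefore within the budget for large $N$.

By Lemma A.2(ii), $e^f$ has mean $1+o(1)$ under $Q^{\otimes N}$ and $(1+o(1))e^h$ under $P^{\otimes N}$. Let $T:=T_{[N]}$. The error probabilities in (10) are exponentially small, while $e^{\|f\|_\infty}=N^{O(1)}$. Hence
$$p(T)=(1+o(1))\,w,\qquad p^f(T)=(1+o(1))\frac{we^h}{1+we^h},\qquad we^h=\frac{N^{-(k-1)(1-\alpha')}}{\log N}.$$
In particular $p(T)=o(p^f(T))$, so $D_{\rm TV}(p,p^f)\ge(1-o(1))\,p^f(T)$. Letting $\alpha'\uparrow\alpha$ proves (ii), and choosing $\alpha'>1$ proves (iii). ∎

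### B.7 Proof of Prop. 6.1 and Remark 6.1

*Step 1: concentration within the modes.* Let $\theta>0$ solve $\theta=\tanh(\beta\theta)$, and put $D:=||m|-\theta|$. The sum of $\beta m^2/2$ and the entropy of a spin with mean $m$ has exactly two global maxima, at $\pm\theta$, and both are nondegenerate. Stirling's formula therefore gives $p_0(D>t)\le Ce^{-cNt^2}$.

It follows that $\mathbb E_{p_0}[D^jN^{LD}]=O(N^{-j/2})$ and $\mathbb E_{p_0}N^{\pm LD}\to1$ for fixed $j,L\ge0$. By symmetry, the same holds conditionally on either sign of $m$. Now tilt $p_0$ by $e^{\Gamma(m)}$, where $\Gamma$ is $O(\log N)$-Lipschitz. The log-odds of $\{m>0\}$ become $\Gamma(\theta)-\Gamma(-\theta)+o(1)$, and the conditional $j$th moments of $D$ remain $O(N^{-j/2})$.

*Step 2: the discrepancy.* Let $f=G(m)$ with $\deg G\le k$, so that $f\in\mathcal P_k$. Changing one spin moves $m$ by $2/N$. Hoeffding's lemma applied to (1) gives
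$$\mathfrak D_\mu(p\|p^f)\le\frac1{2N^2}\,\mathbb E_p\sup_{|u-m|\le2/N}G'(u)^2.\tag{21}$$

*Step 3: part (i).* Take $G'(u)=(u^2-\theta^2)^{r-1}$, so that $G(\theta)\ne G(-\theta)$. The expectation in (21) is at most $C\,\mathbb E(D+2/N)^{2r-2}=O(N^{1-r})$, as required.

*Step 4: part (ii).* Take
$$a=\frac{(k-1)\log N}{2\theta},\qquad G(u)=k\log N\Big(\frac{u+\theta}{2\theta}\Big)^k.$$
By Step 1, the odds of $\{m>0\}$ are asymptotic to $N^{1-k}$ under $p_a$ and to $N$ under $p_a^f$. The total-variation distance thus tends to one. Each sign of $m$ contributes $O(N^{1-k}\log^2N)$ to the expectation in (21), which gives the stated risk.

*Step 5: Remark 6.1.* Put $\theta=1/2$. For $0\le m\le1/2$, increasing $m$ by $2/N$ multiplies the number of configurations by at least $1/3-o(1)$. For $m\ge1/2$, that number decreases. Each step toward $1/2$ multiplies the weight of a configuration by $e^2$. Since $e^2/3>2$, the variable $ND$ has geometric tails, and $\mathbb ED^j=O(N^{-j})$. For the polynomial of Step 3, (21) is now $O(N^{-2r})=O(\gamma N^{1-2r})$, while $\mathbb E_p|f-\mathbb E_pf|$ tends to a positive constant. ∎

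## C Discussion

**Implications for schedule design.** Cai and Shi (2026) show that full-mask probability $\pi_0$ bounds the modulus by $\sqrt{\varepsilon/(2\pi_0)}$. At order $k$, this improves on the square-root law of Thm. 5.2 once $\pi_0\gg\gamma N^{-\lceil k/2\rceil}$. The much smaller mass $\pi_0\gg\gamma N^{-k}\log^2N$ already removes the jump at $\varepsilon^*$.

**Limitations and open directions.** Our results concern worst-case population risk and are not sample-complexity bounds. They use the joint masked-block loss, so they cover the per-token loss only for single-site masks. For $A\ge3$, we determine the threshold $\varepsilon^*$ exactly but the square-root law only up to a constant factor. The shape of the transition within the window $\varepsilon=(1+o(1))\varepsilon^*$ remains open.
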